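\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\tO}{\widetilde O}
\newcommand{\vt}{\vartheta}
\newcommand{\hth}{\hat\theta}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Probability Matching of Every Order for\\ Generalized Fiducial Distributions}
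\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Fiducial Distribution (GFD) is obtained by inverting a data generating equation, and it changes when that equation is transformed. Pal Majumder and Hannig proposed choosing the transformation from a second order expansion of the coverage of fiducial quantiles in one-parameter models. We prove such an expansion with any number of nuisance parameters, allowing the non-differentiable $U$-statistic Jacobians that then occur. It contains a term that is missing from the earlier formula. We then show that, under a rank condition, a one-to-one transformation of the data gives probability matching of order five, and of every order once pure noise coordinates are appended. For regular Jacobians there is a threshold, determined by the model and the initial equation. Where it is positive, none is even second order matching. Where it is negative, matching of every order is locally attainable. Both cases occur in the scaled normal family.
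\end{abstract}

\section{Introduction}

Fisher \cite{Fi} introduced the fiducial argument in order to attach probabilities to a parameter without a prior. Generalized Fiducial Inference \cite{H13,H16} turns his idea into a general procedure, to be judged by its frequentist behaviour. Its leading order theory is well developed; see \cite{BH} for a recent Bernstein--von Mises theorem and \cite{LHM} for its geometry. Beyond the leading order, the main result known to us is Theorem~3.1 of Pal Majumder and Hannig \cite{PH}. It expands the coverage of a fiducial quantile to order $1/n$, for a single parameter and a smooth Jacobian. They find matching transformations in two examples and leave the multi-parameter case open.

The Bayesian counterpart is older. Welch and Peers \cite{WP} and Peers \cite{Pe} characterized first order matching priors. The second order condition is due to Mukerjee and Dey \cite{MD} and Mukerjee and Ghosh \cite{MG}; see also \cite{DM,DKY}. These conditions often have no common solution, which led to the data dependent priors of Sweeting \cite{S01,S05}, Ong and Mukerjee \cite{OM}, and Garthwaite, Elfadaly and Crawford \cite{GEC}. Fraser, Reid, Marras and Yi \cite{FRMY} build data dependent priors from derivatives of the quantile function, and their priors are close relatives of the determinants used below.

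A data dependent prior may be any function one likes. A fiducial Jacobian may not, since it is a norm of a vector of minors supplied by the model. This article finds the correct coverage expansion in any dimension and determines how much matching this constraint permits.

We first recall the GFD. Let $X_1,\dots,X_n$ be iid with positive density $f(x,\theta)$ on an open set $\cX\subset\R^d$, where $\theta$ ranges over an open set $\Theta\subset\R^p$. The first coordinate $\psi$ of $\theta$ is of interest. The data generating equation (DGE) is $X_i=G(U_i,\theta)$, with $U_i$ of known law. Put
\[
v(x,\theta)=\nabla_\theta G(u,\theta)\big|_{u=G^{-1}(x,\theta)}\in\R^{d\times p},
\]
and stack the matrices $v(X_i,\theta)$ into an $nd\times p$ matrix $V_n(\theta)$. Let $D(M)$ be the sum of the absolute values of the $p\times p$ minors of $M$. The GFD based on the supremum norm has density proportional to
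\begin{equation}\label{gfd}
J_n(\theta)\prod_{i=1}^nf(X_i,\theta),\qquad J_n(\theta)=D(V_n(\theta)).
\end{equation}
For the Euclidean norm, $D(M)$ is replaced by $\det(M^\top M)^{1/2}$ \cite{H13,H16}. We take \eqref{gfd} as the definition, and use a fixed continuous distribution if it cannot be normalized. Let $H_n$ be the fiducial distribution function of $\psi$, and $\psi_n^{1-\alpha}$ its $(1-\alpha)$-quantile.

\subsection{Transformations of the Structural Equation}

Applying a smooth one-to-one map $T_n$ to both sides of the DGE for $\X=(X_1,\dots,X_n)$ leaves the likelihood unchanged up to a constant. The Jacobian becomes
\begin{equation}\label{weighted}
J_n(\theta)=D(A_nV_n(\theta)),
\end{equation}
with $A_n=T_n'(\X)$. We call \eqref{weighted} a \emph{weighted Jacobian} whenever $A_n$ is a random matrix with $nd$ columns that does not depend on $\theta$. This includes the transformations of sufficient statistics used in \cite{PH}. It also includes transformations of a \emph{padded} DGE, in which $\X$ is extended to a vector in $\R^{N_n}$ by independent uniform variables on $(0,1)$. Padding alone has no effect on the GFD.

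\section{When Can a Transformation Change the Fiducial Distribution?}

Let $I(\theta)$ be the Fisher information, with inverse $(I^{ij})$, and set
\[
\eta^i=I^{i1}/\sqrt{I^{11}},\qquad \partial_\eta=\eta^i\partial_i .
\]
Repeated indices are summed. Let $\cV$ be the linear span of the rows of the functions $\theta\mapsto v(x,\theta)$, $x\in\cX$. Let $\cD$ be the set of determinants of $p\times p$ matrices with rows in $\cV$. Every minor in \eqref{weighted} belongs to $\cD$.

We call $\theta$ \textbf{flexible} if some $w\in\cV$ has $w(\theta)=0$ and $\partial_\eta w(\theta)\ne0$. For $p=1$ this says that $\partial_\theta v(\cdot,\theta)$ is not a constant multiple of $v(\cdot,\theta)$. Some such condition is needed. In location and scale models $v(x,\theta)=v_0(x)C(\theta)$ with $C$ square, so every weighted Jacobian is proportional to $|\det C(\theta)|$ and transformations change nothing.

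\subsection{Examples}\label{s:ex}

Every point is flexible in the following models. The first two are the main examples of \cite{PH}.
\begin{enumerate}[(A)]
\item \textbf{Normal correlation.} The observations are bivariate normal with zero means, unit variances and correlation $\rho$, generated by $X_{i1}\pm X_{i2}=\sqrt{2(1\pm\rho)}\,U_{i\pm}$. Here $\cD$ is spanned by $1/(1+\rho)$ and $1/(1-\rho)$.
\item \textbf{Scaled normal family.} Let $X_i=\mu+\mu^{q/2}U_i\sim N(\mu,\mu^q)$, with $\mu>0$ and known $q>0$, $q\ne2$. Here $\cD$ is spanned by $1$ and $1/\mu$.
\item \textbf{Common mean.} Let $X_{ik}=\mu+\sigma_kU_{ik}$, $k=1,2$, with independent standard normal $U_{ik}$ and $\theta=(\mu,\log\sigma_1,\log\sigma_2)$. The rows of $v$ are $(1,x_1-\mu,0)$ and $(1,0,x_2-\mu)$, and $\cD$ is spanned by $1$ and $\mu$.
\end{enumerate}

\section{Probability Matching Equations}

As in \cite{PH}, a DGE is \textbf{matching of order $k$} at $\theta_0$ if
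\[
\PP_{\theta_0}\big[\psi_0\le\psi_n^{1-\alpha}\big]=1-\alpha+o(n^{-k/2})\qquad\text{for all }\alpha\in(0,1).
\]

\subsection{Main Results}

The assumptions are stated in Appendix~\ref{s:ass}. Assumption~\ref{A1} concerns the model. Assumption~\ref{A2} defines a \emph{regular} Jacobian. It says that, when $\vt$ is the true value, $J_n(\theta)$ is asymptotically proportional to a smooth limit $J(\vt,\theta)$, with asymptotically linear fluctuations. It does not require $J_n$ to be differentiable. Proposition~\ref{p:reg} verifies it for $U$-statistic Jacobians.

Put $m_{ijk}=\E_\theta\,\partial_i\partial_j\partial_k\log f(X,\theta)$ and $\zeta^l=(I^{kl}-\frac23\eta^k\eta^l)\,m_{ijk}\eta^i\eta^j$. Define the linear differential operators
\[
\cL_1g=\dv(g\eta),\qquad \cB g=\dv(g\zeta)-\partial_i\partial_j(g\eta^i\eta^j),\qquad
\cL_2=\cB+2\partial_\eta\cL_1 .
\]
The principal part of $\cL_2$ is $\eta^i\eta^j\partial_i\partial_j$. Write $\phi,\Phi$ for the standard normal density and distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

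\begin{Theorem}\label{t:exp}
Suppose Assumption~\ref{A1} holds and $J_n$ is regular near $\theta_0$. Let $\pi=J(\theta_0,\cdot)$. Then
\[
\PP_{\theta_0}\big[\psi_0\le\psi_n^{1-\alpha}\big]
=1-\alpha+\frac{\phi(z_\alpha)\Delta_1(\theta_0)}{\sqrt n}+\frac{z_\alpha\phi(z_\alpha)\Delta_2(\theta_0)}{n}+o\Big(\frac1n\Big),
\]
where, with everything evaluated at $\vt=\theta=\theta_0$,
\begin{equation}\label{deltas}
\Delta_1=\frac{\cL_1\pi}{\pi},\qquad
\Delta_2=\frac{\cB\pi}{2\pi}-\eta^i\eta^j\,\frac{\partial^2\log J(\vt,\theta)}{\partial\vt_i\,\partial\theta_j}.
\end{equation}
\end{Theorem}

Differentiating $\Delta_1$ along the diagonal $\vt=\theta$ shows that the subtracted term in \eqref{deltas} equals $\partial_\eta\Delta_1-\partial_\eta(\cL_1\pi/\pi)$. Hence
\begin{equation}\label{d2}
2\Delta_2=\cL_2\pi/\pi-2\partial_\eta\Delta_1-2\Delta_1(\Delta_1-\dv\eta).
\end{equation}

\begin{Corollary}\label{c:lin}
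Under Assumption~\ref{A1}, a Jacobian that is regular on an open set $\Omega$ is first order matching on $\Omega$ if and only if $\cL_1J(\vt,\cdot)$ vanishes at $\vt$ for every $\vt\in\Omega$. In that case $\Delta_2=\cL_2\pi/(2\pi)$.
\end{Corollary}

\begin{remark}\label{r:err}
For a fixed prior the mixed derivative vanishes, and \eqref{deltas} gives the conditions of \cite{Pe,MD,MG}. For $p=1$, Theorem~3.1 of \cite{PH} gives $\cB\pi/(2\pi)$ plus a bias term, which is zero in their examples. It lacks the mixed derivative, and Section~\ref{s:rec} shows that it fails for that reason in their own examples. Their shrinkage argument draws the data from a parameter different from $\theta_0$. The resulting change in the limit of $J_n$ is kept in the $n^{-1/2}$ term, but not in the $n^{-1}$ term, which is later differentiated.

The extra term can be checked by hand. For $N(\theta,1)$ data and $J_n=e^{\theta\bar X}$, the distribution \eqref{gfd} is $N((1+1/n)\bar X,1/n)$. Its coverage is $\Phi\big((z_\alpha+\theta_0/\sqrt n)/(1+1/n)\big)$. So $\Delta_2=-\theta_0^2/2-1$, whereas $\cB\pi/(2\pi)=-\theta_0^2/2$.
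\end{remark}

The next theorem shows that these two terms, and all later ones, can be removed.

\begin{Theorem}\label{t:all}
Suppose Assumptions~\ref{A1} and \ref{A3} hold.
\begin{enumerate}[(a)]
\item There are smooth diffeomorphisms $T_n$ of $\cX^n$ for which the transformed DGE is matching of order five at every flexible point.
\item There are integers $N_n$ and smooth diffeomorphisms $T_n$ of $\cX^n\times(0,1)^{N_n-nd}$ for which the transformed padded DGE is matching of every order at every flexible point.
\end{enumerate}
The maps depend neither on the true parameter nor on $\alpha$.
\end{Theorem}

The proof uses a random choice between Jacobians, which is then replaced by a function of the data. The resulting Jacobian need not be regular. Whether this can be avoided is governed by the \textbf{threshold}
\[
\kappa(\theta)=\inf\{\cL_2P(\theta):\ P\in\cD,\ P(\theta)=1,\ \cL_1P(\theta)=0\}.
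\]
At a flexible point the set is nonempty, and its infimum is either $-\infty$ or its only element (Lemma~\ref{l:alg}).

\begin{Theorem}\label{t:thr}
Suppose Assumption~\ref{A1} holds.
\begin{enumerate}[(a)]
\item Let $\Omega$ be an open set of flexible points on which $\kappa>-\infty$. Every weighted Jacobian, for either norm, that is regular and first order matching on $\Omega$ satisfies $\Delta_2\ge\kappa/2$ on $\Omega$. In particular it is not second order matching at any point of $\Omega$ with $\kappa>0$.
\item Suppose also Assumption~\ref{A3}. Every flexible point with $\kappa<0$ has a neighborhood on which both orders of matching in Theorem~\ref{t:all} are attained by such diffeomorphisms with regular Jacobians. If $p=1$, the neighborhood can be the set of all flexible points with $\kappa<0$.
\end{enumerate}
\end{Theorem}

The asymmetry comes from convexity. Taking a norm of several determinants, instead of a single one, can increase $\Delta_2$ but cannot decrease it. Proofs are in Appendix~\ref{s:proofs}.

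\section{A Recipe for Matching Equations}\label{s:rec}

Where $\kappa<0$, the construction begins as follows.
\begin{enumerate}[(a)]
\item Choose two determinants $P,Q$ with $p-1$ common rows such that $P=1$, $\cL_1P=0$, $\cL_2P<0$, $Q=0$ and $\partial_\eta Q=1$ at the estimated parameter $\hth$.
\item Use $(P^2+cQ^2)^{1/2}$ as the Jacobian, with $c=-\cL_2P(\hth)$.
\end{enumerate}
This already gives second order matching, and no differential equation has to be solved.

For $p=1$ let $\gamma$ be the skewness of the score. The Bartlett identities give $\zeta/\eta-\eta'=\gamma/6$, so $\cL_2\sqrt I=\gamma'/6$. If $\Delta_1\equiv0$, then $\partial_\theta\log J=(\log\sqrt I)'$ on the diagonal. Differentiating this and using Corollary~\ref{c:lin} gives
\begin{equation}\label{one}
\Delta_2=\frac{\gamma'}{12\sqrt I}-\frac{\partial_\vt\partial_\theta\log J}{2I}.
\end{equation}
We apply these formulas to the examples of Section~\ref{s:ex}.

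\begin{enumerate}[(A)]
\item Here $I=(1+\rho^2)/(1-\rho^2)^2$ and $\gamma=-(6\rho+2\rho^3)/(1+\rho^2)^{3/2}$. Put $s_\pm=\sum_i(X_{i1}\pm X_{i2})^2/(2n)$. The transformation $(1/s_+,1/s_-)$ is stated in \cite{PH} to be second order matching. Its limit is $J\propto(1+\vt\rho)/(1-\rho^2)\in\cD$. Thus $\Delta_1=0$, but \eqref{one} gives
\begin{equation}\label{basu}
\Delta_2=\frac\kappa2=-\frac{(1-\rho^2)^2}{(1+\rho^2)^3}<0 .
\end{equation}
The recipe repairs this explicitly. Use the Euclidean norm and
\[
T(s_+,s_-)=\frac{\big(s_+-s_-,\ \sqrt2\,(s_++s_--2)\big)}{s_+s_-}.
\]
This map is one-to-one on $\{1/s_++1/s_->1\}$, whose complement has exponentially small probability. It gives $J\propto\{(1+\vt\rho)^2+2(\rho-\vt)^2\}^{1/2}/(1-\rho^2)$. The mixed derivative changes from $(1+\rho^2)^{-2}$ to $-(1+\rho^2)^{-2}$, and $\Delta_1=\Delta_2=0$.

\item Put $r=4\mu^{2-q}/q^2$. Then $I=q^2(r+2)/(4\mu^2)$ and $\gamma=(6r+8)/(r+2)^{3/2}$. The first order matching equation of \cite{PH} has $J\propto2-q+(q\vt+q^2\vt^{q-1})/\mu\in\cD$ near the diagonal. By \eqref{one},
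\[
\Delta_2=\frac\kappa2=\frac{2(q-1)(2-q)\,r}{q^2(r+2)^3}.
\]
For $q=1$ this equation is second order matching. For $q<1$ or $q>2$, regular Jacobians can match to every order. For $1<q<2$, \emph{no} regular weighted Jacobian is second order matching on any interval of values of $\mu$.

\item Put $w_k=\sigma_k^{-2}/I_{11}$, where $I_{11}=\sigma_1^{-2}+\sigma_2^{-2}$. Then $\eta=(I_{11}^{-1/2},0,0)$, $\zeta=(0,w_1,w_2)$ and $\kappa=\dv\zeta=-4w_1w_2<0$. The untransformed Jacobian is
\[
J_n=\sum_{i<j}|X_{i1}-X_{j1}|\sum_k|X_{k2}-\mu|+\sum_{i<j}|X_{i2}-X_{j2}|\sum_k|X_{k1}-\mu|,
\]
which is not differentiable. Its limit is smooth and proportional to $1+I_{11}(\theta_0)(\mu-\mu_0)^2/4+O((\mu-\mu_0)^4)$. Hence $\Delta_1=0$ and $\Delta_2=\frac14-2w_1w_2$. The recipe gives the second order matching Jacobian $\{1+4\hat w_1\hat w_2\hat I_{11}(\mu-\hat\mu)^2\}^{1/2}$.
\end{enumerate}

\section{Comparison with Published Simulations}

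Table~2 of \cite{PH} reports the coverage of two-sided $90\%$ intervals in Example (A). It includes the transformation $(1/s_+,1/s_-)$ and a second order matching prior. By \eqref{basu}, the first coverage minus the second should be about $2z_{.05}\phi(z_{.05})\Delta_2/n$. The formula of \cite{PH} predicts no difference at this order. For $n=100$, in units of $10^{-4}$, the values are as follows.
\begin{center}
\begin{tabular}{lrrrrr}\hline
$\rho$&0.05&0.25&0.5&0.75&0.9\\\hline
Reported difference&$-38$&$-25$&$-15$&$-5$&$0$\\
Prediction from \eqref{basu}&$-34$&$-25$&$-10$&$-2$&$0$\\\hline
\end{tabular}
\end{center}

\section{Conclusion and Open Questions}

At flexible points, transformations of the padded DGE can remove every polynomial term of the coverage error. The sign of $\kappa$ tells whether regular Jacobians suffice. The following questions remain.
\begin{enumerate}
\item \textbf{The boundary case.} We do not determine the best order for regular Jacobians when $\kappa=0$.
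\item \textbf{Simple transformations.} The maps in Theorem~\ref{t:all} oscillate rapidly and are not meant for computation. We do not know whether padding is needed beyond order five.
\item \textbf{Weaker assumptions.} Our conditions on the likelihood are stronger than those listed in \cite{PH}: we assume smoothness, all moments and Cram\'er's condition. We have not tried to minimize them.
\end{enumerate}

\appendix
\section{Assumptions}\label{s:ass}

Write $l=\log f$ and $L_n(\theta)=n^{-1}\sum_il(X_i,\theta)$, and let $\hth$ maximize $L_n$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-r})$ for all $r$. We write $\xi_n=\tO(a_n)$ if $|\xi_n|\le a_n\log^Cn$ w.o.p.\ for some $C$. Put
\[
B_n=\{h\in\R^p:|h|\le\log^2n\},\qquad \Gamma_n(\theta)=1+\Big(n^{-1}\sum_i\|v(X_i,\theta)\|\Big)^p .
\]
A function $g$ of $\theta$ and finitely many observations is \emph{tame} if it is smooth in $\theta$ and $\sup_{\vt\in K}\E_\vt\sup_{\theta\in K}|\partial_\theta^\beta g|^r<\infty$ for all compact $K\subset\Theta$, all multi-indices $\beta$ and all $r$. A finite family of random variables satisfies \emph{Cram\'er's condition} if a basis $\xi$ for the span of its centered members has $\limsup_{|t|\to\infty}|\E e^{it\cdot\xi}|<1$.

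\begin{Assumption}\label{A1}
The functions $\nabla l$ and $v$ are tame, and the following hold at each $\theta_0\in\Theta$.
\begin{enumerate}[(a)]
\item $I(\theta_0)$ is positive definite, and the columns of $v(\cdot,\theta_0)$ are linearly independent functions.
\item The variables $\partial_\theta^\beta l(X_1,\theta_0)$, $1\le|\beta|\le3$, satisfy Cram\'er's condition.
\item For each $\delta>0$ there are $\epsilon,m>0$ such that, w.o.p.,
\[
\sup_{|\theta-\theta_0|\ge\delta}L_n(\theta)\le L_n(\theta_0)-\epsilon,\qquad
\int_\Theta\Gamma_n(\theta)e^{m[L_n(\theta)-L_n(\theta_0)]}d\theta\le n^m .
\]
\end{enumerate}
\end{Assumption}

\begin{Assumption}[regularity on an open set $\Omega$]\label{A2}
There is a smooth positive function $J$ near the diagonal of $\Omega\times\Omega$ such that the following hold under each $\theta_0\in\Omega$. Here $\bar J_n=J_n/J_n(\theta_0)$ and $\bar J=J(\theta_0,\cdot)/J(\theta_0,\theta_0)$.
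\begin{enumerate}[(a)]
\item For some $C$, w.o.p., $\bar J_n\le n^C\Gamma_n$ on $\Theta$.
\item $\bar J_n\to\bar J$ in probability, uniformly on a neighborhood of $\theta_0$.
\item There are $\epsilon>0$ and $W=n^{-1/2}\sum_iw(X_i)$, with $w$ centered and having all moments, such that
\[
\bar J_n(\theta_0+h/\sqrt n)=\bar J(\theta_0+h/\sqrt n)+\frac{h\cdot W}n+r_n(h),\qquad
\int_{B_n}|r_n|=\tO(n^{-1-\epsilon}).
\]
Moreover $\E_{\theta_0}[w_j\,\partial_il]=\partial_{\vt_i}\partial_{\theta_j}\log J(\theta_0,\theta_0)$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{A3}
The set $\cX$ is connected, and $l$, $v$ and all their $\theta$-derivatives are real analytic in $x$.
\end{Assumption}

\subsection{Remarks}

\begin{remark}\label{r:cr}
If $1,g_1,\dots,g_k$ are continuously differentiable and linearly independent on a ball where $X$ has positive density, then $(g_j(X))_j$ satisfies Cram\'er's condition \cite[Lemma~2.2]{BG}. So every finite family of integrable analytic functions on a connected $\cX$ satisfies it.

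The three examples satisfy Assumptions~\ref{A1} and \ref{A3}. For \ref{A1}(c), note that $L_n$ depends on the data through a vector of sample means. Uniformly for that vector near its expectation, $L_n$ tends to $-\infty$ as $\theta$ leaves compact subsets of $\Theta$. With identifiability this gives the first bound. For the second, $\Gamma_n$ is w.o.p.\ at most a constant times $(1-\rho^2)^{-1}$, $1+1/\mu$ and $(1+|\mu|)^3$ respectively. These have bounded integrals against $e^{mL_n}$ for large $m$.
\end{remark}

\begin{Proposition}\label{p:reg}
Suppose Assumption~\ref{A1} holds. Let $M_n(\theta)$ be a vector of $U$- or $V$-statistics, each kernel being tame or a finite sum of absolute values of tame functions. Let $u(\vt,\theta)$ be the vector of kernel means under $\vt$, and suppose it is smooth near the diagonal, as it always is for tame kernels. Let $\Psi$ be smooth and positive near $(\theta_0,\theta_0,u(\theta_0,\theta_0))$ for each $\theta_0\in\Omega$. Then $J_n(\theta)=\Psi(\hth,\theta,M_n(\theta))$ satisfies Assumption~\ref{A2}(b,c), with $J(\vt,\theta)=\Psi(\vt,\theta,u(\vt,\theta))$.
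\end{Proposition}

The untransformed Jacobian $n^{-p}D(V_n)$ is such a $V$-statistic, and it is at most a constant times $\Gamma_n$. So it is regular whenever its limit is smooth and positive. The proposition also covers the Euclidean Jacobian and the Jacobians of Section~\ref{s:rec}.

\section{Proofs}\label{s:proofs}

Throughout, $S$ denotes a normalized sum $n^{-1/2}\sum_i\xi(X_i)$ of centered vectors with all moments. By the Fuk--Nagaev inequality, $|S|\le\log n$ w.o.p. Let $S_1=\sqrt n\,\nabla L_n(\theta_0)$ and $y=-\eta\cdot S_1$, which has variance one. The implicit function theorem expands $\sqrt n(\hth-\theta_0)$ to any order in powers of $n^{-1/2}$. The leading term is $I^{-1}S_1$, and the coefficients are polynomials in normalized sums of derivatives of $l$ \cite{BG}.

We use the classical Edgeworth theorem in the following form. It is \cite[Theorem~20.1]{BR} combined with the change of variables in \cite[Section~2]{BG}.

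\medskip\noindent\textbf{(E)} \emph{Let the summands of $S$ include the score and satisfy Cram\'er's condition. Let $R,Y_1,\dots,Y_k$ be polynomials and $Z=y+\sum_{j\le k}n^{-j/2}Y_j(S)$. Then, uniformly in $z$,
\[
\E[R(S)1_{\{Z\le z\}}]=\sum_{j=0}^kn^{-j/2}\int_{-\infty}^zg_j\phi+o(n^{-k/2}),
\]
where the polynomials $g_j$ come from the formal expansion of $\E[R(S)e^{itZ}]$.}
\medskip

In particular, the coefficients of $g_j$ are polynomials in moments and in the coefficients of $y,R,Y_1,\dots,Y_j$. The polynomial $Y_j$ enters the $n^{-j/2}$ term only through
\begin{equation}\label{top}
-\phi(z)\,\E[(RY_j)(S_\infty)\mid y=z],
\end{equation}
where $S_\infty$ is the normal limit of $S$. For $R=1$ the expansion has the form $\Phi(z)+\phi(z)\sum_{j\ge1} n^{-j/2}e_j(z)$, with polynomials $e_j$.

\subsection{The Fiducial Distribution Function}

Let $\E^*$ denote integration over $h\sim N(I^{-1}S_1,I^{-1})$ with $S$ fixed. Under this law $h-I^{-1}S_1=\eta t+h^\perp$. Here $t$ is standard normal, and $h^\perp\sim N(0,I^{-1}-\eta\eta^\top)$ is independent of $t$ and has first coordinate zero.

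\begin{Lemma}\label{l:lap}
Suppose Assumption~\ref{A1} holds. Let $S$ include the normalized sums of the derivatives of $l$ of orders $1$ to $k+1$. Suppose that, after multiplication by a random constant, $J_n\le n^C\Gamma_n$ w.o.p.\ and
\[
J_n(\theta_0+h/\sqrt n)=1+\sum_{j=1}^kn^{-j/2}R_j(h,S)+r_n(h),\qquad\int_{B_n}|r_n|=\tO(n^{-k/2-\epsilon}),
\]
with polynomials $R_j$ and $0<\epsilon\le\frac12$. Then there are polynomials $Y_j$ such that
\[
H_n(\psi_0)=\Phi\Big(y+\sum_{j=1}^kn^{-j/2}Y_j(S)\Big)+\tO(n^{-k/2-\epsilon}).
\]
The polynomial $R_j$ does not affect $Y_1,\dots,Y_{j-1}$. It enters $Y_j$ through the additive term
\begin{equation}\label{effect}
\phi(y)^{-1}\,\E^*\big[(R_j-\E^*R_j)1_{\{t\le y\}}\big].
\end{equation}
For $R_j=b\cdot h$ this term is $-\eta\cdot b$.
\end{Lemma}

\begin{proof}
We integrate $J_ne^{n[L_n-L_n(\theta_0)]}$ in $h$ over three regions. For small $\delta$, w.o.p., $L_n$ is uniformly strongly concave and $\Gamma_n$ is bounded on $|\theta-\theta_0|\le\delta$. There the exponent is at most $|h|\log n-c|h|^2$. So the region $\log^2n<|h|\le\delta\sqrt n$ contributes less than any power of $1/n$. The region $|h|>\delta\sqrt n$ contributes an exponentially small amount by Assumption~\ref{A1}(c).

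On $B_n$, Taylor's theorem writes the likelihood ratio as $e^{S_1^\top I^{-1}S_1/2}$ times a constant multiple of the normal density of $\E^*$, times a factor
\[
1+\sum_{j\le k}n^{-j/2}(\text{polynomial in }h,S)+\tO(n^{-(k+1)/2}).
\]
Multiply by the expansion of $J_n$ and normalize. Up to an $L^1$ error $\tO(n^{-k/2-\epsilon})$, the fiducial density is the normal density times $1+\sum_{j\le k}n^{-j/2}F_j(h,S)$. Each $F_j$ is a polynomial with $\E^*F_j=0$. It equals $R_j-\E^*R_j$ plus terms involving only the likelihood and $R_1,\dots,R_{j-1}$.

The event $\psi\le\psi_0$ is $t\le y$. Since $\E^*F_j=0$, the quantity $\E^*[F_j1_{\{t\le y\}}]$ is $\phi(y)$ times a polynomial in $S$. Comparison with $\Phi(y+a)=\Phi(y)+\phi(y)(a-ya^2/2+\cdots)$ determines $Y_1,Y_2,\dots$ in turn and gives \eqref{effect}.
\end{proof}

The coverage event lies between $\{H_n(\psi_0)<1-\alpha\}$ and $\{H_n(\psi_0)\le1-\alpha\}$. So w.o.p.\ it lies between the events $\{Z\le z_\alpha\mp n^{-k/2-\epsilon/2}\}$, where $Z$ is the argument of $\Phi$ in the lemma. It therefore suffices to expand the law of $Z$. The resulting coverage expansions are locally uniform in $\alpha$.

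\begin{proof}[Proof of Proposition~\ref{p:reg}]
Part (b) follows from the uniform law of large numbers. For (c), a $V$-statistic differs from the corresponding $U$-statistic by a function whose size and local Lipschitz constant are $\tO(1/n)$. This changes $\bar J_n$ by $\tO(n^{-3/2})$ for $h\in B_n$. So we consider $U$-statistics.

Take a kernel $j=\sum_a|g_a|$, with mean $u$. Put $\dot j=\sum_a\operatorname{sgn}(g_a(\theta_0))\nabla g_a(\theta_0)$ and $\delta_s=j(\theta_0+s)-j(\theta_0)-s\cdot\dot j$. Convexity of the absolute value gives, for small $s$,
\[
\delta_s\ge-\Xi|s|^2,\qquad|\delta_s|\le\Xi|s|,
\]
where $\Xi$ has all moments. The first inequality and differentiability of $u$ force $\E_\vt\dot j=\nabla_\theta u(\vt,\theta_0)$ for $\vt$ near $\theta_0$. Hence $\E\delta_s=O(|s|^2)$, and by the first inequality again $\E|\delta_s|=O(|s|^2)$. Therefore
\[
\E\delta_s^2\le(\E|\delta_s|\;\E|\delta_s|^3)^{1/2}=O(|s|^{5/2}).
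\]
The same bounds hold for tame kernels, with $\dot j=\nabla j(\theta_0)$.

Now use Hoeffding's representation of a $U$-statistic as an average of iid means, and Rosenthal's inequality. For $r\ge4$, the centered $U$-statistic with kernel $\delta_s$ has $L^r$ norm at most $C_r(n^{-1/2}|s|^{5/4}+n^{-1+1/r}|s|)$. Let $\dot M_n$ collect the $U$-statistics with kernels $\dot j$. For $s=h/\sqrt n$, the inequalities of Minkowski and Markov give
\begin{equation}\label{Mexp}
M_n(\theta_0+s)=u(\theta_0,\theta_0+s)+[M_n(\theta_0)-\E M_n(\theta_0)]+[\dot M_n-\E\dot M_n]s+r_n'(h),
\end{equation}
with $\int_{B_n}|r_n'|=\tO(n^{-17/16})$. Also $\sup_{B_n}|r_n'|=\tO(n^{-1/2})$.

Put $\xi(\vt)=(\vt,u(\vt,\theta_0),\nabla_\theta u(\vt,\theta_0))$. The degenerate part of a $U$-statistic is $O(1/n)$ in every $L^r$. Thus
\[
(\hth,M_n(\theta_0),\dot M_n)=\xi(\theta_0)+n^{-1}\sum_i\iota(X_i)+\tO(n^{-3/4})
\]
for a centered $\iota$. Differentiation under the integral gives $\E[\iota\,\nabla l^\top]=\xi'(\theta_0)$. Define $\Lambda(a,b,c)=\nabla_s\log\Psi(a,\theta_0+s,b+cs)|_{s=0}$. Substituting \eqref{Mexp} in $\log J_n(\theta_0+s)-\log J_n(\theta_0)$ and expanding yields the expansion in (c), with $w=\Lambda'(\xi(\theta_0))\iota$. Since $\Lambda(\xi(\vt))=\nabla_\theta\log J(\vt,\theta_0)$, the chain rule gives the covariance identity.
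\end{proof}

\subsection{Proof of Theorem~\ref{t:exp}}

\noindent\textbf{Step 1: the fluctuation of the Jacobian.}
Apply Lemma~\ref{l:lap} with $k=2$, adjoining $W$ to $S$. It gives $Z=Z^\pi-\eta\cdot W/n$, where $Z^\pi$ is the statistic for the fixed prior $\pi$. If (E) applied to $Z$, then \eqref{top} would give
\begin{equation}\label{shift}
\PP[Z\le z]=\PP[Z^\pi\le z]-n^{-1}z\phi(z)\,\eta^i\eta^j\E[w_j\partial_il]+o(1/n).
\end{equation}
However, Cram\'er's condition is not assumed for $w$. To prove \eqref{shift}, add independent $N(0,a^2)$ noise to each $\eta\cdot w(X_i)$.

Together with the derivatives of $l$, the new variable satisfies Cram\'er's condition. Indeed, let $s$ be its Fourier argument. For small $|s|$, the joint characteristic function differs by $O(|s|)$ from that of the derivatives alone, and Assumption~\ref{A1}(b) applies. For other $s$, its modulus is at most $e^{-a^2s^2/2}$. The covariance in \eqref{shift} is unchanged.

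Let $F_n$ be the distribution function of $Z$. Let $G_n$ be the right side of \eqref{shift} without remainder, with the law of $Z^\pi$ replaced by its expansion. We have shown that $(F_n-G_n)*N(0,a^2/n^2)=o(1/n)$ uniformly. The smoothing inequality for a monotone $F_n$ gives
\[
\|F_n-G_n\|_\infty\le2\|(F_n-G_n)*N(0,a^2/n^2)\|_\infty+C\|G_n'\|_\infty\,a/n .
\]
As $a>0$ is arbitrary, \eqref{shift} follows. It accounts for the mixed derivative in \eqref{deltas}.

\medskip\noindent\textbf{Step 2: a posterior expansion.}
It remains to show that $Z^\pi$ has $e_1=\cL_1\pi/\pi$ and $e_2=z\cB\pi/(2\pi)$. These are the formulas of \cite{Pe,MG}. We verify them under our assumptions by a version of the shrinkage argument of \cite{BiG}.

Take a closed ball $K$ around $\theta_0$ on which $\pi$ is smooth and positive, and such that $\E_\vt\nabla^2l(X,\theta)$ is negative definite for $\vt,\theta\in K$. Let $\Pi_n$ be the posterior for $\pi$ restricted to $K$, and put $Z_n(\theta)=\Phi^{-1}(\Pi_n\{\psi'\le\psi\})$. This is standard normal under $\Pi_n$. Take smooth compactly supported functions $\varpi$ on the interior of $K$ and $\chi$ on $\R$, with $\int\chi\phi=0$. Bayes' formula gives
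\begin{equation}\label{bayes}
\int_K\pi(\vt)\varpi(\vt)\,\E_\vt\chi(Z_n(\vt))\,d\vt=\int_K\pi(\vt)\,\E_\vt\Pi_n[\varpi\,\chi(Z_n)]\,d\vt .
\end{equation}
For $\vt$ outside a neighborhood of the support of $\varpi$, strong concavity of $L_n$ on $K$ makes the right integrand smaller than any power of $1/n$, uniformly. The estimates below are uniform over the remaining $\vt$.

Center at the maximizer $\hth$ of $L_n$ on $K$, and let $\hat\eta$ be $\eta$ computed from the observed information. Write $h=\sqrt n(\theta-\hth)=\hat\eta t+h^\perp$, where $h^\perp$ has first coordinate zero. As in Lemma~\ref{l:lap}, the posterior density on $B_n$ is a centered normal density, under which $t$ and $h^\perp$ are independent, times
\[
1+n^{-1/2}\{\nabla\log\pi\cdot h+m[h,h,h]/6\}+\tO(1/n).
\]
Here $m[\cdot,\cdot,\cdot]$ is the trilinear form $(m_{ijk})$. For bounded $Z_n$, Gaussian integration gives
\begin{align*}
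t&=Z_n+n^{-1/2}\{a_1+m[\eta,\eta,\eta](Z_n^2-1)/6\}+\tO(1/n),\\
\Pi_n[h^\perp\mid t]&=n^{-1/2}\{a_2+(I^{-1}-\eta\eta^\top)\,m[\eta,\eta,\cdot]\,(t^2-1)/2\}+\tO(1/n),
\end{align*}
with $a_1,a_2$ free of $t$. Hence, with $a_3$ free of $z$,
\begin{align*}
\Pi_n[h\mid Z_n=z]&=\hat\eta z+n^{-1/2}\{a_3+\zeta(z^2-1)/2\}+\tO(1/n),\\
\Pi_n[hh^\top\mid Z_n=z]&=I^{-1}+\eta\eta^\top(z^2-1)+\tO(n^{-1/2}).
\end{align*}
Expand $\varpi$ at $\hth$. Terms free of $z$ drop out because $\int\chi\phi=0$, leaving
\begin{equation}\label{post}
\Pi_n[\varpi\chi(Z_n)]=\frac{\hat\eta\cdot\nabla\varpi(\hth)}{\sqrt n}\int\chi'\phi
+\frac{(\zeta\cdot\nabla\varpi+\eta^i\eta^j\partial_i\partial_j\varpi)(\vt)}{2n}\int z\chi'\phi+\tO(n^{-3/2}).
\end{equation}
Moreover, $\hat\eta\cdot\nabla\varpi(\hth)$ equals $\partial_\eta\varpi(\vt)$ plus a centered sample mean plus $\tO(1/n)$.

\medskip\noindent\textbf{Step 3: identification.}
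At each interior $\vt$, Lemma~\ref{l:lap} and (E) give
\[
\E_\vt\chi(Z_n(\vt))=-\int\chi'\phi\,\{n^{-1/2}e_1(z,\vt)+n^{-1}e_2(z,\vt)\}\,dz+n^{-1}\epsilon_n(\vt),\qquad\epsilon_n(\vt)\to0 .
\]
The $e_j$ are smooth in $\vt$, and each $\epsilon_n$ is continuous. By Baire's theorem, every ball contains a smaller ball on which the $\epsilon_n$ are uniformly bounded. For $\varpi$ supported in such a ball, dominated convergence applies to the left side of \eqref{bayes}. Compare powers of $n$ with \eqref{post} and integrate by parts. This gives
\[
\int\chi'\phi\,\Big(e_1-\frac{\cL_1\pi}\pi\Big)dz=0,\qquad\int\chi'\phi\,\Big(e_2-\frac{z\,\cB\pi}{2\pi}\Big)dz=0
\]
for a dense set of $\vt$, and by continuity at $\theta_0$. Let $g$ be either polynomial in parentheses. Since $\chi$ is arbitrary subject to $\int\chi\phi=0$, the function $(g\phi)'$ is a multiple of $\phi$. As $g\phi$ vanishes at $\pm\infty$, we get $g=0$. \qed

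\subsection{Proof of Theorem~\ref{t:thr}(a)}

\begin{Lemma}\label{l:alg}
At a flexible point $\theta$, the set defining $\kappa(\theta)$ is nonempty. If $\kappa(\theta)>-\infty$, there is a number $\beta(\theta)$ such that
\begin{equation}\label{rel}
\cL_2P=\beta\cL_1P+\kappa P\quad\text{at $\theta$, for all }P\in\cD .
\end{equation}
\end{Lemma}

\begin{proof}
By Assumption~\ref{A1}(a) there is a matrix $M$ with rows in $\cV$ and $M(\theta)=\Id$. The members of $\cD$ with $P(\theta)=1$ are exactly the functions $\det(M+B)$, where $B$ has rows in $\cV$ and $B(\theta)=0$. Put $\dot B=\partial_\eta B(\theta)$. Its rows range independently over a subspace $E$, which is nonzero by flexibility. Differentiating the determinant at $\theta$ gives
\[
\cL_1P=\text{const}+\tr\dot B,\qquad\cL_2P=(\text{affine function of }B)+(\tr\dot B)^2-\tr(\dot B^2).
\]
As $\tr\dot B$ takes every real value, we may choose $M$ so that the constant is zero. This proves the first claim.

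If $\dim E\ge2$, take rows $r_1,r_2\in E$ and columns $c_1,c_2$ with $r_ic_j=\delta_{ij}$. Then $\dot B=c_1r_1-c_2r_2$ has $\tr\dot B=0$ and $\tr(\dot B^2)=2$. Scaling $B$ shows that $\kappa=-\infty$.

If $\dim E=1$, then $\dot B$ has rank at most one, so $\cL_2P$ is affine in $B$. If it is bounded below on the hyperplane $\cL_1P=0$, it is constant there. This gives \eqref{rel} when $P(\theta)=1$, and by scaling when $P(\theta)\neq0$. In the remaining case, add $\epsilon M$ to the matrix and let $\epsilon\to0$.
\end{proof}

Near any point of $\Omega$, two fixed members of $\cD$ have linearly independent pairs $(P,\cL_1P)$. Solving \eqref{rel} for these shows that $\beta$ and $\kappa$ are continuous. So $\cM=\cL_2-\beta\cL_1-\kappa$ has continuous coefficients and principal part $\eta^i\eta^j\partial_i\partial_j$. It annihilates the span of $\cD$ on $\Omega$.

A weighted Jacobian is the $\ell_1$ norm of a vector of members of $\cD$. In the Euclidean case it is the $\ell_2$ norm, by the Cauchy--Binet formula. Either way it is a pointwise maximum of functions annihilated by $\cM$. We now use the standard stability argument for viscosity subsolutions.

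Fix $\theta_0\in\Omega$. By Assumption~\ref{A2}(b) we can select realizations $j_n$ of $\bar J_n$ that converge to $\bar J$ uniformly on a closed ball around $\theta_0$. Put $g=\bar J+|\theta-\theta_0|^4$. The maximum of $j_n-g$ on the ball tends to zero, and it is attained at points $\theta_n\to\theta_0$. Choose $P_n\le j_n$ with $\cM P_n=0$ and $P_n(\theta_n)=j_n(\theta_n)$. Then $P_n-g$ has a local maximum at $\theta_n$, with value $o(1)$. Hence
\[
-\cM g(\theta_n)=\cM(P_n-g)(\theta_n)\le o(1).
\]
In the limit, $\cM\bar J(\theta_0)\ge0$. By Corollary~\ref{c:lin}, this says that $2\Delta_2(\theta_0)\ge\kappa(\theta_0)$. \qed

\subsection{Proofs of Theorems~\ref{t:all} and \ref{t:thr}(b)}

We first construct weighted Jacobians. The following lemma will turn the weights into a transformation. The scalar factor in it is harmless, because it cancels in \eqref{gfd}.

\begin{Lemma}\label{l:diff}
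Let $\mathcal Y\subset\R^N$ be open, with an absolutely continuous probability measure. Let $B(x)$ be a measurable field of matrices with positive determinant, and let $\epsilon>0$. There is a smooth diffeomorphism $T$ of $\mathcal Y$ such that, outside a set of probability at most $\epsilon$,
\[
T'(x)=c(x)\,(\Id+E(x))\,B(x),\qquad c(x)>0,\quad\|E(x)\|\le\epsilon .
\]
\end{Lemma}

\begin{proof}
By Lusin's theorem, $B$ is continuous on a compact set $C$ of probability at least $1-\epsilon/3$. By Vitali's theorem, finitely many disjoint closed balls in $\mathcal Y$, with centers $x_a\in C$, cover $C$ up to probability $\epsilon/3$. We take them so small that $\|B(x_a)B(x)^{-1}-\Id\|\le\epsilon$ for $x\in C$ in the $a$th ball. Choose slightly smaller concentric balls, losing at most another $\epsilon/3$.

On each ball, first apply a radial diffeomorphism that is the identity near the boundary and contracts the smaller ball linearly by a factor $c$. Next let $B_t$ be a smooth path of invertible matrices from $\Id$ to $B(x_a)$. Apply the time-one flow of $\dot B_tB_t^{-1}(x-x_a)$, multiplied by a cutoff that is supported inside the ball and equals one near $x_a$. For small $c$, the composite has derivative $cB(x_a)$ on the smaller ball. Let $T$ be the identity outside the balls.
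\end{proof}

\noindent\textbf{Step 1: two determinants.}
Let $\theta^*$ be flexible. By Lemma~\ref{l:alg}, choose a matrix with rows in $\cV$, equal to $\Id$ at $\theta^*$, whose determinant is annihilated by $\cL_1$ at $\theta^*$. If $\kappa(\theta^*)<0$, choose it so that $\cL_2$ of the determinant is negative there. Take $w\in\cV$ vanishing at $\theta^*$, and an index $i$ with $\partial_\eta w_i(\theta^*)\ne0$. Replacing row $i$ by $w$ gives a second determinant, which vanishes at $\theta^*$ and has nonzero $\eta$-derivative.

Each of these $p+1$ rows has the form $\sum_ab_a^\top v(x_a,\theta)$. Replace it by $\E_\vt[\omega(X)^\top v(X,\theta)]$, where $\omega$ is the sum of the vectors $b_a/f(x_a,\theta^*)$ times narrow Gaussian densities centered at $x_a$. The function $\omega$ is bounded and analytic. At $\vt=\theta=\theta^*$, the row and its first two $\theta$-derivatives change arbitrarily little.

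For $\vt$ in a neighborhood $\Omega^*$ of $\theta^*$, we can therefore solve a $2\times2$ linear system. It gives combinations $P(\vt,\theta)$ and $Q(\vt,\theta)$ of the two determinants, with coefficients smooth in $\vt$, such that
\begin{equation}\label{pencil}
P=1,\quad\cL_1P=0,\quad Q=0,\quad\partial_\eta Q=1\qquad\text{at }\theta=\vt .
\end{equation}
The operators act on $\theta$. The functions $P$ and $Q$ are still determinants with $p-1$ common rows. After shrinking $\Omega^*$, choose a constant $a\ge0$ with
\[
c(\vt):=2a^2-\cL_2P(\vt,\vt)>0\quad\text{on }\Omega^* .
\]
If $\kappa(\theta^*)<0$ we can and do take $a=0$.

Define $P_n,Q_n$ by replacing the expectations by sample means and evaluating the coefficients at $\hth$. Put $P_n^\pm=P_n\pm aQ_n$ and
\[
J_n^\pm=\{(P_n^\pm)^2+c(\hth)Q_n^2\}^{1/2}.
\]
W.o.p.\ this is at most a constant times $\Gamma_n$. By Proposition~\ref{p:reg} it is regular on $\Omega^*$. From \eqref{pencil} and \eqref{d2},
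\begin{equation}\label{pm}
\Delta_1^\pm=\pm a,\qquad2\Delta_2^\pm=\cL_2P+c-2a^2\pm a(\cL_2Q+2\dv\eta)=\pm a(\cL_2Q+2\dv\eta).
\end{equation}
Both coefficients average to zero over the sign.

\medskip\noindent\textbf{Step 2: a random choice.}
The set $F$ of flexible points is open. Indeed, with $M$ as in Lemma~\ref{l:alg}, the row $w-w(\vt)M(\vt)^{-1}M$ shows that nearby points $\vt$ are flexible. Take a locally finite smooth partition of unity $(\lambda_b)$ on $F$, each member compactly supported in one of the sets $\Omega^*$. For the moment, choose the label $(b,\pm)$ at random with probability $\lambda_b(\hth)/2$, and use the corresponding Jacobian.

Fix $\theta_0\in F$. W.o.p.\ only the finitely many labels with $\theta_0\in\operatorname{supp}\lambda_b$ occur. Their weights and Jacobians have polynomial expansions of every order in $h$ and $S$. Here $S$ consists of normalized sums of $\theta$-derivatives of $l$ and of the functions $\omega^\top v$. These are analytic in $x$, so Cram\'er's condition holds by Remark~\ref{r:cr}. Apply Lemma~\ref{l:lap} and (E) to each label. Since the weights sum to one, for every $k$ the coverage is
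\begin{equation}\label{mix}
\Phi(z)+\phi(z)\sum_{j=1}^kn^{-j/2}e_j(z,\theta_0)+o(n^{-k/2}),\qquad z=z_\alpha ,
\end{equation}
where the $e_j$ are polynomials in $z$ with coefficients smooth on $F$.

We claim that $e_1=e_2=0$. Write $\lambda_b(\hth)=\lambda_b(\theta_0)+\sum_{j\ge1}n^{-j/2}\lambda_{bj}(S)$, so that $\sum_b\lambda_{bj}=0$. The terms with $\lambda_b(\theta_0)$ contribute nothing to $e_1,e_2$, by Theorem~\ref{t:exp} and \eqref{pm}. To order $1/n$, the terms with $\lambda_{bj}$ depend on the Jacobian only linearly through $Y_1$, by \eqref{top}. By Lemma~\ref{l:lap}, $Y_1$ is a polynomial free of the label, minus $\Delta_1^\pm$. Its average over the sign is thus free of $b$. So these terms vanish on summing over $b$.

For Theorem~\ref{t:thr}(b), replace $F$ by one set $\Omega^*$ with $a=0$. There is then a single Jacobian and no random choice. If $p=1$, the determinants are linear in their only row. Conditions \eqref{pencil} and $\cL_2P<0$ are then preserved by passing to $\sum_b\lambda_b(\vt)P_b$ and $\sum_b\lambda_b(\vt)Q_b$. This gives a single pair $P,Q$, with $a=0$, on the set of all flexible points with $\kappa<0$.

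\medskip\noindent\textbf{Step 3: the higher order terms.}
We remove these one at a time, as in the inversion of Edgeworth expansions \cite{Ha}. The corrections must be made in such a way that the Jacobian remains a norm. For each label put
\[
\tau_n=Q_n/P_n^\pm,\qquad N^{(2)}(\tau)=(1+c(\hth)\tau^2)^{1/2},
\]
so that $J_n^\pm=|P_n^\pm|N^{(2)}(\tau_n)$. Such expressions are extended by continuity where $P_n^\pm=0$. We replace $N^{(2)}$ by
\[
N^{(k)}(\tau)=N^{(2)}(\tau)+\sum_{j=3}^kn^{-j/2}\,\bar q_j\big(\sqrt n\,\{\tau-\tau_n(\hth)\},\hth\big).
\]
Here $\bar q_j(s,\vt)$ is a polynomial $q_j$ in $s$, with coefficients smooth in $\vt$, multiplied by a cutoff evaluated at $s/\log^3n$. The cutoff is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $h\in B_n$ it equals one w.o.p., and the argument $s$ has a polynomial expansion with leading term
\[
\nabla_\theta Q\cdot(h-I^{-1}S_1)=t+\nabla_\theta Q\cdot h^\perp .
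\]
So an expansion \eqref{mix} of every order continues to hold.

Suppose that $N^{(k-1)}$ gives $e_1=\dots=e_{k-1}=0$, and let $e_k$ be the next coefficient. Convolution with a centered normal law acts on polynomials by a triangular matrix with unit diagonal. So for each label there is a polynomial $q_k$, with smooth coefficients, such that
\[
\E^*[q_k(t+\nabla_\theta Q\cdot h^\perp,\theta_0)\mid t]=\partial_te_k(t,\theta_0)-t\,e_k(t,\theta_0).
\]
The right side is $(e_k\phi)'/\phi$. By \eqref{effect}, the new term adds $e_k(y,\theta_0)$ to $Y_k$ and leaves the earlier $Y_j$ unchanged. By \eqref{top} it cancels $e_k$. By induction, $N^{(k)}$ gives matching of order $k$ for each $k$.

Let compact sets $K_k$ increase to $F$, with interiors covering $F$. Let $k_n\to\infty$ so slowly that $\|\bar q_j(\cdot,\vt)\|_{C^2}\le n^{1/8}$ whenever $3\le j\le k_n$ and $\vt\in K_{k_n}$ lies in the support of the weight of the label. Put $N=N^{(k_n)}$. For each fixed $k\ge2$, uniformly,
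\[
N/N^{(k)}=1+O(n^{-k/2-3/8}).
\]
The fiducial distribution functions differ by the same order. Hence $N$ gives matching of every order.

\medskip\noindent\textbf{Step 4: the weights.}
The function $N-N^{(2)}$ has second derivative $O(n^{-3/8})$. W.o.p.\ it is supported in $|\tau|\le3n^{-1/2}\log^3n$, where $(N^{(2)})''\ge c(\theta_0)/2$. So $N$ is convex w.o.p. The measure $\nu(ds)=\frac12N''(s)\,ds$ is then positive, with bounded density and finite first moment. Moreover $N(\tau)=\int|\tau-s|\,\nu(ds)$. This is a direct calculation for $N^{(2)}$, and two integrations by parts for the compactly supported difference. The Jacobian is therefore
\[
\int|Q_n-sP_n^\pm|\,\nu(ds).
\]

Cut $\R$ into $m$ intervals. Those in $[-1,1]$ are to have length $O(1/m)$, and those in $|s|\le n^{-1/2}\log^3n$ length $O(n^{-1/2}m^{-1}\log^3n)$. Move the mass $\nu_j$ of each interval to its barycenter $s_j$. By Jensen's inequality this can only lower $N(\tau)$, so the bound by $\Gamma_n$ is kept. Only the interval containing $\tau$ causes an error, and that error is at most a constant times its squared length. For $h\in B_n$ the Jacobian thus changes by $\tO(n^{-1}m^{-2})$. By the tail bounds in Lemma~\ref{l:lap}, so does $H_n$, apart from terms smaller than any power of $1/n$.

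For $m=nd-p+1$ the change is $\tO(n^{-3})$, which preserves order five. For $m=\max(nd,n^{k_n})$ it preserves every order. In either case put $N_n=m+p-1$.

Every row of our determinants is a linear combination of the rows of $V_n$. So there are a $(p-1)\times nd$ matrix $C$ and row vectors $r_P,r_Q$, free of $\theta$, with
\[
P_n^\pm=\det\begin{pmatrix}CV_n\\r_PV_n\end{pmatrix},\qquad Q_n=\det\begin{pmatrix}CV_n\\r_QV_n\end{pmatrix}.
\]
Let $A_n$ consist of $C$ and the $m$ rows $\epsilon\nu_j(r_Q-s_jr_P)$. Perturb it by $O(\epsilon^2)$ so that it has rank $nd$. Minors containing two of the small rows are of order $\epsilon^2$. Hence, for fixed data and uniformly in $\theta$,
\[
\epsilon^{-1}D(A_nV_n)=\sum_j\nu_j|Q_n-s_jP_n^\pm|+O(\epsilon)\Gamma_n .
\]
Choose $\epsilon$, depending on the data, so that the error is at most $e^{-n}\Gamma_n$. This affects none of the expansions. If $\hth\notin K_{k_n}$, or the construction is undefined, use any fixed $A_n$ of rank $nd$. W.o.p.\ this does not happen.

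In the single label case, Steps 3 and 4 have changed the regular Jacobian of Step~1 by $\tO(n^{-11/8})$ for $h\in B_n$, and by $o(1)$ uniformly near $\theta_0$. So it is still regular.

\medskip\noindent\textbf{Step 5: removing the random choice.}
We use the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. On an atomless space, a finite measurable partition of unity can be replaced by the indicators of a measurable partition, without changing its integrals against any finite list of integrable functions.

For fixed $n$ only finitely many labels are in use. Let $g_u$ be the continuous function that equals one up to $u$, equals zero from $u+e^{-n}$ on, and is linear in between. For each label, the functions
\[
\mathbf x\mapsto g_u(H_n(\psi;\mathbf x))\prod_if(x_i,\theta),\qquad\theta\in K_{k_n},\ u\in[0,1],
\]
form a compact subset of $L^1(\cX^n)$. Apply the theorem to a fine finite net of these sets. We obtain a label that is a function of the data, and for which every $\E_\theta g_u(H_n(\psi))$ is within $e^{-n}$ of its randomized value. The coverage expansions are locally uniform in $\alpha$, so they are unchanged.

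\medskip\noindent\textbf{Step 6: the transformation.}
Complete $A_n$ measurably to an invertible $N_n\times N_n$ matrix $B$ by adding columns. Changing the sign of a row does not affect $D$, so we may assume $\det B>0$. Apply Lemma~\ref{l:diff} on $\cX^n\times(0,1)^{N_n-nd}$, with the law of the padded data at one fixed parameter value. Outside the exceptional set, the transformed DGE has Jacobian proportional to $D((\Id+E)A_nV_n)$.

By the Cauchy--Binet formula, for small enough $\epsilon$ this is within a factor $1\pm e^{-n}$ of $D(A_nV_n)$ at every $\theta$. The laws indexed by $K_{k_n}$ are mutually absolutely continuous and form a compact set in total variation. So for small enough $\epsilon$, the exceptional set has probability at most $e^{-n}$ under each of them. All the coverage expansions are therefore preserved, and so is regularity in the single label case.

For $m=nd-p+1$ we have $N_n=nd$, so there is no padding and the order is five. The larger choice of $m$ gives every order. This proves Theorems~\ref{t:all} and \ref{t:thr}(b). \qed

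\end{document}
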